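# SHARP CONVERGENCE THEOREMS FOR FIXED-SCALE LEAST-CHANGE SECANT UPDATE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the convergence theorems of Dennis and Walker [SIAM J. Numer. Anal., 18 (1981), pp. 949–987] for fixed-scale least-change secant methods which take unit steps and update at every step, and we prove a converse. Under their hypotheses, or a square-Dini weakening of them, the relative deviations of the errors from those of the ideal stationary step are square summable. This holds for every run that stays near the solution. It also holds locally, with an explicit rate, for every initial matrix of the prescribed structure that is closer to the ideal matrix than the nearest singular one. Conversely, on one fixed linear system of order 11 with a constant computed part, every sufficiently small square-summable sequence lies below the error ratios of a single run of Schubert's method. We also classify the sparsity patterns. For each pattern, Schubert's method either has local r-order greater than one on Hölder problems, or has worst-case $k$-step error $(\Theta(1)/\sqrt k)^k$ on some fixed linear system, possibly with a computed part. The latter rate also holds, without a computed part, for tridiagonal systems and for the PSB and Marwil–Toint methods on an indefinite system.

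## 1. Introduction.

We consider the problem

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

and iterations of the form

$$x_{k+1}=x_k+s_k,\qquad B_ks_k=-F(x_k),\qquad B_k=C(x_k)+A_k . \tag{1.2}$$

Here $C(x_k)$ is a computed part of the derivative, and $A_k$ approximates the remainder. The iteration stops if $F(x_k)=0$.

Known structure of the remainder is described by an affine subspace $\mathcal A\subseteq\mathbb R^{n\times n}$, with parallel subspace $\mathcal S$. An inner-product norm $\|\cdot\|$ on $\mathbb R^{n\times n}$ is fixed, and a choice rule supplies a vector $y_k$ after each step. Let $\mathcal M(y,s)$ be the set of points of $\mathcal A$ nearest to $\{M:Ms=y\}$. The *least-change secant update* $A_{k+1}$ is the point of $\mathcal M(y_k,s_k)$ nearest to $A_k$ [7]. A sequence generated by (1.2) with this update at every step is called a *run*.

With the Frobenius norm $\|\cdot\|_F$, suitable choices of $\mathcal A$ give Broyden's method [2], the Powell symmetric Broyden (PSB) method [19], Schubert's sparse method [21], [4], and the sparse symmetric method of Marwil [17] and Toint [22].

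We write $|\cdot|$ for a vector norm and its operator norm. The orthogonal projection onto $\mathcal A$ is $P_{\mathcal A}$, that onto $\{M\in\mathcal S:Ms=0\}$ is $P_s$, and $P_s^\perp=I-P_s$.

*The basic hypothesis.* There are a neighborhood $\Omega$ of a zero $x_*$ of $F$ and a nondecreasing function $\omega\ge0$ with $\int_0^1\omega(t)^2\,dt/t<\infty$ for which the following hold.

(a) With $J=F'(x_*)$, every $x\in\Omega$ satisfies

$$|F(x)-J(x-x_*)|\le\omega(|x-x_*|)\,|x-x_*|,\qquad |C(x)-C(x_*)|\le\omega(|x-x_*|).$$

(b) With $A_*=P_{\mathcal A}[J-C(x_*)]$, the matrix $B_*=A_*+C(x_*)$ is invertible, and $T=I-B_*^{-1}J$ has norm $r_*=|T|<1$.

(c) If $x,x_+\in\Omega$ are distinct, $s=x_+-x$, $y$ is allowed by the choice rule, and $G\in\mathcal M(y,s)$, then

$$\|P_s^\perp(G-A_*)\|\le\omega(\max\{|x-x_*|,|x_+-x_*|\}).$$

The hypotheses of Dennis and Walker [8, Thm. 3.1] imply these with $\omega(t)=\gamma t^p$, $0<p\le1$. Put $e_k=x_k-x_*$ and $E_k=A_k-A_*$. Their Theorems 3.1 and 3.3 show that a run converges q-linearly if $e_0$ and $E_0$ are small, and that every q-linearly convergent run satisfies $|e_{k+1}-Te_k|/|e_k|\to0$. When $r_*=0$, this is q-superlinear convergence. These theorems build on [5], [6], and Martínez [16] obtained conclusions of the same kind for a wider class of methods.

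More is known for particular updates.

- Explicit superlinear bounds go back to Broyden's analysis of linear systems [3]. Bounds of the form $(c/\sqrt k)^k$ were proved for BFGS and DFP by Rodomanov and Nesterov [20] and Jin and Mokhtari [12], and for Broyden's method by Lin, Ye and Zhang [13].
- In Hilbert space, Griewank [11] related the speed of Broyden's method to the singular values of the initial error.
- In fixed dimension, the bound $(c/\sqrt k)^k$ is very pessimistic for Broyden's method. Gay [9] proved termination in $2n$ steps on linear systems and $2n$-step quadratic convergence on Lipschitzian ones; see also Mannel [15].
- Yuan [23] and Liu, Li and Wen [14] constructed functions on which variable metric methods with exact line searches have low q-order.

Gay's theorem suggests that finite dimension might force every least-change method to be much faster than the general theory predicts. We show that this is false, and we determine what can be guaranteed. The basic hypothesis implies

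$$\sum_k\left(\frac{|e_{k+1}-Te_k|}{|e_k|}\right)^2<\infty \tag{1.3}$$

for every run that stays near $x_*$, and no faster decay of these terms can be guaranteed for the class.

In § 2 we record the properties of the update that we need. In § 3 we prove (1.3) without assuming convergence. We also give a quantitative local theorem with the optimal radius for $E_0\in\mathcal S$. For q-linearly convergent runs on Hölder problems, (1.3) is implicit in the proof of [8, Thm. 3.3]. A square-Dini condition was used for a BFGS scheme with line search by An [1].

In § 4 we find exactly which sparsity patterns admit a theorem like Gay's when a computed part is allowed. For all other patterns, and for the nondiagonal symmetric patterns containing the diagonal, the bound $(c/\sqrt k)^k$ is attained, up to the value of $c$, on a fixed linear system. There the starting data depend on $k$.

In § 5 we prove the converse of (1.3) along single infinite runs. For $r_*=0$, one linear system with a constant computed part serves for all sufficiently small square-summable sequences. For $0<r_*<1$, we use a special subspace and a computed part which depends on the sequence. These results are similar in spirit to the theorem of Greenbaum, Pták and Strakoš [10] on GMRES, although here the dimension is fixed and the run is infinite.

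An appendix contains an independent lemma on maps with a rotation of period four. Rescaled methods, such as DFP and BFGS, are not treated.

## 2. The update as a projection.

We use one result from [8]. By its Theorem 2.3, the least-change secant update of any $A\in\mathbb R^{n\times n}$ equals $P_sA+P_s^\perp G$, for every $G\in\mathcal M(y,s)$.

Suppose that the basic hypothesis holds and that $x_k,x_{k+1}\in\Omega$. Put

$$\omega_k=\omega(\max\{|e_k|,|e_{k+1}|\}),\qquad \psi_k=\|P^\perp_{s_k}E_k\|.$$

The quoted formula and (c) give

$$E_{k+1}=P_{s_k}E_k+N_k,\qquad P_{s_k}N_k=0,\qquad\|N_k\|\le\omega_k . \tag{2.1}$$

The two summands are orthogonal, so

$$\|E_{k+1}\|^2\le\|E_k\|^2-\psi_k^2+\omega_k^2. \tag{2.2}$$

Equation (1.2) can be rewritten as

$$B_*(e_{k+1}-Te_k)=-E_ks_k-[C(x_k)-C(x_*)]s_k-[F(x_k)-Je_k], \tag{2.3}$$

in which $E_ks_k=(P_{s_k}^\perp E_k)s_k$.

The following example is used throughout §§ 4 and 5. Let $J$ be nonsingular and let $\mathcal S$ be a subspace. The *linear problem* $(J,\mathcal S)$ has $F(x)=Jx$, $\mathcal A=\mathcal S$, the constant computed part $C=J-P_{\mathcal S}J$, and the usual choice $y=F(x_+)-F(x)-Cs$. The norms are the Euclidean and Frobenius norms. If $J\in\mathcal S$, there is no computed part.

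The basic hypothesis holds with $\omega=0$ and $B_*=J$, and the runs are described by

$$Jx_{k+1}=-E_ks_k,\qquad E_{k+1}=P_{s_k}E_k . \tag{2.4}$$

Multiplying $x_0$ by a nonzero scalar multiplies every $x_k$ by that scalar. If $|J^{-1}|\,\|E_0\|_F<1$, every $B_k$ is nonsingular, so (2.4) determines the run uniquely.

A *sparsity pattern* is a list of sets $S_1,\dots,S_n\subseteq\{1,\dots,n\}$. Its subspace is $\mathcal S=\{M:M_{ij}=0\text{ for }j\notin S_i\}$, and the resulting method is Schubert's. Here $P_s$ acts on each row of $E\in\mathcal S$ separately: it removes from row $i$ its component along the restriction of $s$ to $S_i$.

Put $Q(v)=I-vv^T/v^Tv$ for $v\neq0$, and $Q(0)=I$. If $\mathcal S$ consists of all symmetric matrices, then $P_sE=Q(s)EQ(s)$ for $E\in\mathcal S$. This is the PSB case.

## 3. Convergence of fixed-scale methods.

Assume the basic hypothesis. Set $r=(1+r_*)/2$ and

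$$D(\varepsilon)=\sum_{j\ge0}\omega(r^j\varepsilon)^2\le\omega(\varepsilon)^2+\frac1{\log(1/r)}\int_0^\varepsilon\omega(t)^2\,\frac{dt}t .$$

Then $D(\varepsilon)\to0$ as $\varepsilon\to0$, and $D(\varepsilon)=O(\varepsilon^{2p})$ in the Hölder case.

Summing (2.2) is a classical device [3], [5], [6]. Moré and Trangenstein [18] used it on linear systems without a good initial matrix. The next lemma uses it to count the steps that fail to contract, so that linear convergence need not be known in advance.

**LEMMA 3.1.** *There are $\varepsilon_0>0$ and $K\ge1$ with the following property. Suppose that the iterates $x_0,\dots,x_m$ of a run satisfy $|e_k|\le\varepsilon\le\varepsilon_0$, and that $\|E_0\|\le\delta$. Put $N=K(1+\delta^2)$. Then at most $N$ indices $k<m$ have $|e_{k+1}|>r|e_k|$, and*

$$\|E_m\|^2\le\|E_0\|^2+(2N+1)D(\varepsilon), \tag{3.1}$$

$$\sum_{k<m}\left(\frac{|e_{k+1}-Te_k|}{|e_k|+|e_{k+1}|}\right)^2\le K\left[\|E_0\|^2+(2N+1)D(\varepsilon)\right]. \tag{3.2}$$

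*Proof.* Let $\tau_k$ be the quotient in (3.2), and choose $\beta$ with $|M|\le\beta\|M\|$ for all $M$. By (2.3), $\tau_k\le|B_*^{-1}|(\beta\psi_k+2\omega_k)$. Summing (2.2) gives

$$\sum_{k<m}\tau_k^2\le K_1\Big(\|E_0\|^2+\sum_{k<m}\omega_k^2\Big),\qquad K_1=|B_*^{-1}|^2(2\beta^2+8). \tag{3.3}$$

Let $\nu$ be the number of indices $k<m$ with $|e_{k+1}|>r|e_k|$. At each of them,

$$\tau_k\ge\tau:=\frac{r-r_*}{1+r}.$$

The other indices form at most $\nu+1$ blocks of consecutive integers. At position $j=0,1,\dots$ of a block, $\omega_k\le\omega(r^j\varepsilon)$. Hence

$$\sum_{k<m}\omega_k^2\le(2\nu+1)D(\varepsilon). \tag{3.4}$$

Choose $\varepsilon_0$ so that the closed ball of radius $\varepsilon_0$ about $x_*$ lies in $\Omega$ and $4K_1D(\varepsilon_0)\le\tau^2$. Then

$$\nu\tau^2\le K_1\delta^2+(2\nu+1)\tau^2/4,$$

so $\nu\le2K_1\delta^2/\tau^2+\frac12$. Take $K=\max\{1,2K_1/\tau^2\}$. Then $\nu\le N$, and (3.1) and (3.2) follow from (2.2), (3.3) and (3.4). ∎

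Since $|T|<1$, the matrix $J$ is invertible. We decrease $\varepsilon_0$, if necessary, so that $x_*$ is the only zero of $F$ in that ball. Define

$$d_*=\inf\{\|E\|:E\in\mathcal S,\ B_*+E\text{ is singular}\}\in(0,\infty].$$

**THEOREM 3.2.** *Let the basic hypothesis hold, and let $0<\delta<d_*$. There are positive constants $\varepsilon$ and $K'$ such that, if $|e_0|\le\varepsilon$, $A_0\in\mathcal A$ and $\|E_0\|\le\delta$, then the run is well defined and converges to $x_*$ or stops there. The matrices $B_k$ and $B_k^{-1}$ are uniformly bounded, and*

$$\sum_k\left(\frac{|e_{k+1}-Te_k|}{|e_k|}\right)^2\le\Gamma^2:=K'\left[\|E_0\|^2+D(K'|e_0|)\right]. \tag{3.5}$$

*Consequently,*

$$|e_{k+1}|\le(r_*+\Gamma)|e_k|\quad(k\ge0),\qquad |e_k|\le\Big(r_*+\frac{\Gamma}{\sqrt k}\Big)^k|e_0|\quad(k\ge1). \tag{3.6}$$

*Proof.* Fix $\delta'\in(\delta,d_*)$ and let $N=K(1+\delta^2)$. By compactness and (a), there are $\varepsilon_1\in(0,\varepsilon_0]$ and $M\ge1$ with the following property. If $|x-x_*|\le\varepsilon_1$, $E\in\mathcal S$ and $\|E\|\le\delta'$, then $B=A_*+E+C(x)$ is invertible, $|B^{-1}|\le M$, and

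$$|x-B^{-1}F(x)-x_*|\le M|x-x_*| .$$

Decrease $\varepsilon_1$ until $\delta^2+(2N+1)D(\varepsilon_1)\le\delta'^2$. Put $\varepsilon=\varepsilon_1M^{-N-1}$ and $R=M^{N+1}|e_0|$, so that $R\le\varepsilon_1$.

Suppose that $x_0,\dots,x_m$ exist and lie within $R$ of $x_*$. By (3.1), $\|E_k\|\le\delta'$ for $k\le m$. Each step so far has therefore multiplied the error by at most $M$, and at most $N$ steps have increased it. Thus $|e_m|\le M^N|e_0|$. Since $B_m$ is invertible, either the run stops at $x_m=x_*$, or $x_{m+1}$ exists and $|e_{m+1}|\le R$.

By induction, the lemma applies to the whole run with radius $R$. All but $N$ steps contract by the factor $r$, which proves convergence. Since $|e_k|+|e_{k+1}|\le(1+M)|e_k|$, (3.2) gives (3.5). The first inequality in (3.6) is immediate. The second follows from the arithmetic–geometric mean and Cauchy–Schwarz inequalities. ∎

The radius $d_*$ is optimal. Indeed, if $C$ is constant and $d_*<\infty$, some $A_0\in\mathcal A$ with $\|E_0\|=d_*$ makes $B_0$ singular.

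For comparison, Broyden's update is also the least-change update for the norm $\|J^{-1}\cdot\|_F$, and in that norm $d_*=1$. On Lipschitzian problems we obtain $\Gamma=O(\|E_0\|+|e_0|)$. The bound in [13, Thm. 1] has numerical constants, but it requires $\|E_0\|\le\frac13$ and contains $|e_0|^{1/2}$ in place of $|e_0|$.

The next theorem removes the assumption of q-linear convergence from [8, Thm. 3.3].

**THEOREM 3.3.** *Let the basic hypothesis hold. Suppose that an infinite run, from any $A_0\in\mathbb R^{n\times n}$, satisfies $|e_k|\le\varepsilon_0$ for all large $k$, where $\varepsilon_0$ is the radius above and does not depend on $A_0$. Then $x_k\to x_*$ and (1.3) holds. In particular,*

$$\limsup_{k\to\infty}\frac{|e_{k+1}|}{|e_k|}\le r_*,\qquad |e_k|^{1/k}\le r_*+o(k^{-1/2}), \tag{3.7}$$

*and the convergence is q-superlinear if and only if $Te_k/|e_k|\to0$.*

*Proof.* Apply Lemma 3.1 to a tail of the run. All but finitely many steps satisfy $|e_{k+1}|\le r|e_k|$. Hence the run converges, and (3.2) gives (1.3). The sum of the first $k$ terms of a square-summable sequence is $o(\sqrt k)$, so the arithmetic–geometric mean inequality gives the second estimate in (3.7). The remaining assertions hold because the terms of (1.3) tend to zero. ∎

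## 4. Sparse and symmetric update methods.

We now ask for which structures (3.6) is sharp. In this section the norms are the Euclidean and Frobenius norms. For a linear problem $(J,\mathcal S)$ and small $\delta>0$, define

$$W_k(\delta)=\sup\{|x_k|/|x_0|:\ x_0\ne0,\ E_0\in\mathcal S,\ \|E_0\|_F\le\delta\},$$

where a run that has stopped is continued by zeros. We call the problem *slow* if there are $c_1,c_2,\delta_0>0$ such that

$$\Big(\frac{c_1\delta}{\sqrt k}\Big)^k\le W_k(\delta)\le\Big(\frac{c_2\delta}{\sqrt k}\Big)^k\qquad(k\ge1,\ 0<\delta\le\delta_0). \tag{4.1}$$

The upper bound holds for every linear problem, by Theorem 3.2 and scaling.

**THEOREM 4.1.** *Let $\mathcal S$ be the subspace of a sparsity pattern $S_1,\dots,S_n$.*

(i) *Suppose that all the sets $S_i$ with at least two elements coincide. Let the basic hypothesis hold with $r_*=0$ and $\omega(t)=\gamma t^p$, $0<p\le1$. Then there is $c$ such that, for $x_0$ and $A_0\in\mathcal A$ sufficiently near $x_*$ and $A_*$,*

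$$|e_{k+N}|\le c|e_k|^{1+p}\qquad(k\ge0),\qquad N=2n^2+3n. \tag{4.2}$$

*In particular, the r-order is at least $(1+p)^{1/N}$, and every linear problem $(J,\mathcal S)$ has $W_N(\delta)=0$ for small $\delta$.*

(ii) *For every other pattern, there is a nonsingular $J$ such that $(J,\mathcal S)$ is slow. For the tridiagonal pattern with $n\ge3$, one can take $J\in\mathcal S$.*

*Proof of* (i). As in Gay [9], we compare the run with a linear iteration that terminates. By (3.1) and (3.6), we may assume that $|e_{k+1}|\le|e_k|$ and $|J^{-1}|\,\|E_k\|_F\le\frac12$ for all $k$. It then suffices to prove (4.2) for $k=0$, with a constant depending only on the problem. We may assume that the run takes at least $N$ steps. Put $\eta=|e_0|^{1+p}$.

Call step $k$ exceptional if, for some $j$, it is the first step with $(s_k)_j\ne0$. There are at most $n$ exceptional steps. The first $N$ steps therefore include $2n$ consecutive unexceptional ones, say $l,\dots,l+2n-1$.

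Consider such a step $k$ and a row with $S_i=\{j\}$. Either $(s_k)_j=0$, or the projection at an earlier step annihilated that row. In the second case, (2.1) shows that row $i$ of $E_k$ is $O(|e_0|^p)$.

Let $\hat E_k$ be $E_k$ with all one-element rows set to zero. Let $\Pi$ be the coordinate projection onto the common set in (i), with $\Pi=0$ if there is none. Then $\hat E_k=\hat E_k\Pi$, and for $l\le k<l+2n$, (2.1) and (2.3) give

$$Je_{k+1}=-\hat E_ks_k+O(\eta),\qquad\hat E_{k+1}=\hat E_kQ(\Pi s_k)+O(|e_0|^p). \tag{4.3}$$

Let $\bar e_k$, $\bar E_k$ and $\bar s_k=\bar e_{k+1}-\bar e_k$ satisfy (4.3) without the $O$-terms, starting from $\bar e_l=e_l$ and $\bar E_l=\hat E_l$. The matrices $J+\bar E_k$ have uniformly bounded inverses. We claim that

$$|e_k-\bar e_k|+|\hat E_k-\bar E_k|\,|e_k|=O(\eta)\qquad(l\le k\le l+2n). \tag{4.4}$$

Suppose that this holds at $k$. Then

$$(J+\bar E_k)(e_{k+1}-\bar e_{k+1})=\bar E_k(e_k-\bar e_k)-(\hat E_k-\bar E_k)s_k+O(\eta)=O(\eta),$$

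so $e_{k+1}-\bar e_{k+1}$ and $s_k-\bar s_k$ are $O(\eta)$. For all vectors $v$ and $\bar v$,

$$|Q(v)-Q(\bar v)|\le1,\qquad|Q(v)-Q(\bar v)|\,|v|\le|v-\bar v| .$$

Since $|e_{k+1}|=O(|\Pi s_k|+\eta)$ by (4.3), it follows that

$$|Q(\Pi s_k)-Q(\Pi\bar s_k)|\,|e_{k+1}|=O(\eta).$$

The second relation in (4.3) now gives (4.4) at $k+1$.

It remains to show that $\bar e_{l+2n}=0$. This is a case of Gay's termination theorem, and we include a proof. With $G_k=J^{-1}\bar E_k$, there are vectors $c_k$ such that

$$\bar e_{k+1}=-G_k\bar s_k,\qquad G_{k+1}=G_k+\bar e_{k+1}c_k^T,\qquad G_{k+1}\bar s_k=0 .$$

Call a subspace $V$ *$k$-invariant* if $\bar e_k\in V$ and $G_kV\subseteq V$. Such a subspace contains $\bar e_{k+1}=(I+G_k)^{-1}G_k\bar e_k$, so it is also $(k+1)$-invariant.

If $\bar e_k\ne0$, then $\bar s_k$ is a nonzero vector of $V$ annihilated by $G_{k+1}$. Hence $V'=G_{k+1}V$ is a proper subspace of $V$. It contains $\bar e_{k+2}=-G_{k+1}\bar s_{k+1}$, and therefore $G_{k+2}V'\subseteq V'$. Thus $V'$ is $(k+2)$-invariant. Starting from $V=\mathbb R^n$, we obtain $\bar e_{l+2n}=0$.

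By (4.4), $|e_N|\le|e_{l+2n}|=O(\eta)$, which is (4.2). On a linear problem, (4.2) and scaling of $x_0$ force $x_N=0$.

*Proof of* (ii). We first describe a step that takes place in a plane. Let $X:\mathbb R^2\to\mathbb R^n$ be linear and injective. Suppose that the current iterate $x$ is a nonzero multiple of $X(1,\mu)$, and that the current error matrix satisfies

$$EXz=\lambda(z_2-\theta z_1)\,JX(1,\psi)\qquad(z\in\mathbb R^2). \tag{4.5}$$

Here $\theta,\mu,\psi$ are small and $\lambda$ is bounded. Define $\theta'$ and $q$ by

$$\theta'=\mu+q(\mu-\psi),\qquad q=\lambda(\theta'-\theta). \tag{4.6}$$

Write $x=-\sigma(1+q)X(1,\mu)$. Substitution in (2.4) shows that the step and the new iterate are

$$s=\sigma X(1,\theta'),\qquad x_+=-\sigma qX(1,\psi). \tag{4.7}$$

Thus the new value of $\mu$ is $\psi$, and $|x_+|\ge c|q|\,|x|$ with $c>0$ depending only on $X$.

Now choose rows $i,i'$ whose sets are different and have at least two elements each. We choose $X$ so that the squared lengths of the restrictions of $Xz$ to $S_i$ and $S_{i'}$ are positive multiples of

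$$z_1^2+z_2^2\qquad\text{and}\qquad z_2^2+(z_1+z_2)^2, \tag{4.8}$$

respectively. There are two cases, and in each the unspecified coordinates of $Xz$ are zero.

- If the sets share at most one index, place $z_1,z_2$ at two indices of $S_i$, and place $z_2,z_1+z_2$ at two indices of $S_{i'}$. Use the shared index, if there is one, for $z_2$.
- If they share at least two indices, exchange $i$ and $i'$ if necessary so that $S_{i'}\not\subseteq S_i$. Place $z_1,z_2$ at two shared indices, and place a linear form $\ell(z)$ at an index of $S_{i'}\setminus S_i$. The second form in (4.8), divided by its smaller eigenvalue, equals $z_1^2+z_2^2+\ell(z)^2$ for a suitable $\ell$.

Let $\iota_j$ denote the coordinate vectors. Take any nonsingular $J$ with

$$JXz=z_1\iota_i+(z_1+z_2)\iota_{i'}.$$

For the tridiagonal pattern we may use $i=1$, $i'=3$, $Xz=(z_1,z_2,z_1+z_2,0,\dots,0)$ and

$$J=\begin{pmatrix}1&0&0\\1&1&-1\\0&0&1\end{pmatrix}\oplus I_{n-3}\in\mathcal S.$$

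Let $E$ vanish outside rows $i$ and $i'$. Let each of these two rows lie in the plane formed by the corresponding restrictions of the vectors $Xz$, and let them act on $Xz$ as

$$\lambda(z_2-\theta z_1)\qquad\text{and}\qquad\lambda(1+\psi)(z_2-\theta z_1),$$

respectively. Then (4.5) holds.

The bilinear forms of (4.8), evaluated at $(1,\theta)$ and $(1,\theta')$, are

$$b_1(\theta,\theta')=1+\theta\theta',\qquad b_2(\theta,\theta')=\theta\theta'+(1+\theta)(1+\theta').$$

The update projects each row, within its plane, onto the line orthogonal to the restricted step. It therefore preserves the form of $E$ and replaces $\theta$ by $\theta'$. It multiplies the coefficients $\lambda$ and $\lambda(1+\psi)$ by $b_j(\theta,\theta')/b_j(\theta',\theta')$, with $j=1$ and $j=2$, respectively. In particular,

$$\lambda'=\lambda\,[1+O(\theta^2+\theta'^2)].$$

Introduce $\kappa$ by

$$1+\psi=e^\kappa\,[b_1(\theta,\theta)/b_2(\theta,\theta)]^{1/2},$$

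so that $\psi=-\theta+\kappa+\theta^2+O(|\theta|^3+|\theta\kappa|+\kappa^2)$. Both forms in (4.8) have determinant one, and hence

$$b_j(\theta,\theta)\,b_j(\theta',\theta')=b_j(\theta,\theta')^2+(\theta'-\theta)^2 .$$

It follows that

$$\kappa'-\kappa=\frac12\log\frac{1+(\theta'-\theta)^2/b_1(\theta,\theta')^2}{1+(\theta'-\theta)^2/b_2(\theta,\theta')^2}=O(|\theta|^3+|\theta'|^3).$$

These are the hypotheses of Lemma A1 of the appendix. Start from $(\theta,\mu,\kappa,\lambda)=(0,h,0,\lambda_0)$, with $\lambda_0$ the fixed positive multiple of $\delta$ for which $\|E_0\|_F=\delta$. The lemma gives $|q|\ge\lambda_0h/4$ during the first $c_0/h^2$ steps. Given $k$, take $h=\min\{h_0,\sqrt{c_0}\}/\sqrt k$. By (4.7), each of the first $k$ error ratios is then at least $c_1\delta/\sqrt k$. This proves (4.1). ∎

The diagonal pattern is covered by part (i). Every other symmetric pattern containing the diagonal has a slow problem.

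**THEOREM 4.2.** *Let $\mathcal S$ consist of the symmetric matrices with a given symmetric pattern which contains the diagonal and at least one off-diagonal pair. Then $(J,\mathcal S)$ is slow for some nonsingular indefinite $J\in\mathcal S$. This includes the PSB method for every $n\ge2$.*

*Proof.* We may assume that the pair is $(1,2)$. Take

$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus I_{n-2},\qquad Xz=(z,0),\qquad E=\lambda vv^T,\quad v=X(-\theta,1).$$

Then (4.5) holds with $\psi=-\theta$. If $M\in\mathcal S$ annihilates a step in the range of $X$, so does its leading $2\times2$ block, and that block is no farther from $E$ than $M$ is. The update is therefore the PSB update of the leading block. It replaces $\theta$ by $\theta'$ and multiplies $\lambda$ by $(1+\theta\theta')^2/(1+\theta'^2)^2$.

Lemma A1 applies with $\psi=-\theta+\kappa$ and $g=0$, so that $\kappa$ remains zero. The proof ends as before. ∎

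## 5. Runs with prescribed speed.

In (4.1) the starting data may change with $k$. This leaves open the possibility that each individual run is eventually much faster. The next theorem excludes it for the class as a whole.

**THEOREM 5.1.** *There are a symmetric positive definite $J\in\mathbb R^{11\times11}$, a sparsity pattern with ten entries and subspace $\mathcal S$, and positive constants $c,c',\delta_0$ with the following property. Let $0<\delta\le\delta_0$, and let $\varepsilon_k\ge0$ satisfy $\sum_{k\ge0}\varepsilon_k^2\le c^2\delta^2$. Then Schubert's method on the linear problem $(J,\mathcal S)$ has an infinite run with $E_0\in\mathcal S$, $\|E_0\|_F\le\delta$ and*

$$|x_{k+1}|\ge\varepsilon_k|x_k|\qquad\text{for all }k\ge0 .$$

*If in addition $\varepsilon_k>0$ and $\frac56\le\varepsilon_{k+1}/\varepsilon_k\le\frac65$ for all $k$, the run can be chosen so that also $|x_{k+1}|\le c'\varepsilon_k|x_k|$.*

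*Remark.* By Theorem 3.2, the error ratios of every run with $E_0\in\mathcal S$ and $\|E_0\|_F\le\delta$ have $\ell^2$ norm $O(\delta)$. The two theorems thus match up to a constant factor. Since $x_0$ can be rescaled, the run can start arbitrarily near the solution.

*Proof.* We build the run backward. Each backward step has two solutions, one with a larger error ratio and one with a smaller. Choosing between them lets us follow the given sequence. Such use of inverse branches is familiar from the symbolic dynamics of expanding maps.

*Step 1: the system.* Let $(b_1,b_2,b_3,b_4)=(2,-2,3,-3)$, and put

$$\Delta(\theta)=\prod_{i=1}^4(\theta-b_i),\qquad m(\theta,\theta')=1+(\theta'-\theta)\frac{15\theta^2-9}{\Delta(\theta)} .$$

The fraction equals $-\frac14$ at $0$ and $\frac14$ at $\pm1$. For distinct $a,a'\in\{-1,0,1\}$, the values of $1/m(a,a')$ are as follows.

| | $a=-1$ | $a=0$ | $a=1$ |
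|---|---|---|---|
| $a'=-1$ | | $4/5$ | $2$ |
| $a'=0$ | $4/5$ | | $4/3$ |
| $a'=1$ | $2/3$ | $4/3$ | |

Each row has one value in $(\frac12,\frac56)$ and one in $(\frac65,3)$. Choose $\eta\in(0,\frac14)$ so small that these inclusions persist on $I_a\times I_{a'}$, where $I_a=[a-\eta,a+\eta]$. Let $\mathcal I=I_{-1}\cup I_0\cup I_1$.

Put $f(\theta)=K_0(\theta^3-\theta)$, with $K_0$ so large that the interior of each $f(I_a)$ contains $[-2,2]$. Neither $f'$ nor $\Delta$ vanishes on $\mathcal I$.

Define $L_1,\dots,L_4\in\mathbb R^3$ by partial fractions, and then define $L_0$:

$$\sum_{i=1}^4\frac{L_i}{\theta-b_i}=\frac{(1,\ f(\theta),\ 15\theta^2-9)}{\Delta(\theta)},\qquad\sum_{i=0}^4L_i=(0,0,1). \tag{5.1}$$

For $\xi\in\mathbb R^5$, with components indexed by $0,\dots,4$, let $L\xi=\sum_i\xi_iL_i$. With $u=L\xi$, let

$$\Lambda\xi=(u_1,\ u_2-b_1u_1,\ \dots,\ u_2-b_4u_1,\ u_3)\in\mathbb R^6 .$$

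Write $x=(\xi,v)$ with $v=(v_0,\dots,v_5)$, and take

$$J=\begin{pmatrix}I+\Lambda^T\Lambda&-\Lambda^T\\-\Lambda&I\end{pmatrix}.$$

Then $x^TJx=|\xi|^2+|v-\Lambda\xi|^2$, so $J$ is positive definite. Also $J(\xi,\Lambda\xi)=(\xi,0)$.

The pattern has entries only in the first five rows, which we index by $i=0,\dots,4$. Row $i$ has two entries, in the columns of $v_i$ and $v_5$.

*Step 2: a recurrence that produces runs.* Put $\pi_0(\theta)=1$ and $\pi_i(\theta)=\theta-b_i$ for $i\ge1$. Fix $\delta\in(0,1]$. Suppose that we have $\theta_k\in\mathcal I$ and $t_k>0$ for $k\ge-1$, together with $\gamma_k\in\mathbb R^5$ and $\nu_k\ne0$ for $k\ge0$. Write $t_{i,k}=t_k/\pi_i(\theta_k)$, and define $w_k\in\mathbb R^5$ and $z_k\in\mathbb R^3$ by

$$w_{i,k}=\gamma_{i,k}\Big(t_k-t_{k-1}\frac{\pi_i(\theta_k)}{\pi_i(\theta_{k-1})}\Big),\qquad z_k=(1,\theta_k,t_k)+\delta Lw_k . \tag{5.2}$$

Suppose further that, for all $k\ge0$,

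$$\gamma_{i,k+1}(1+t_{i,k}^2)=\gamma_{i,k}(1+t_{i,k-1}t_{i,k}), \tag{5.3}$$

$$Lw_k=\nu_kt_kz_{k+1}. \tag{5.4}$$

Set $\sigma_0=1$ and define

$$\sigma_{k+1}=\delta\nu_kt_k\sigma_k,\qquad\xi_{k+1}=-\delta\sigma_kw_k,\qquad x_{k+1}=(\xi_{k+1},\Lambda\xi_{k+1}). \tag{5.5}$$

Let the two entries in row $i$ of $E_k\in\mathcal S$ be $\delta\gamma_{i,k}(-t_{i,k-1},1)$.

For $k\ge1$, (5.4) and (5.5) give

$$L(\xi_{k+1}-\xi_k)=\sigma_k(z_k-\delta Lw_k)=\sigma_k(1,\theta_k,t_k).$$

The restriction of $s_k=x_{k+1}-x_k$ to the columns of row $i$ is therefore $\sigma_k\pi_i(\theta_k)(1,t_{i,k})$. Hence

$$E_ks_k=(\delta\sigma_kw_k,0)=-Jx_{k+1}.$$

Moreover, (5.3) says that row $i$ of $E_{k+1}$ is the orthogonal projection of row $i$ of $E_k$ onto the line spanned by $(-t_{i,k},1)$. Thus $(x_k,E_k)_{k\ge1}$ satisfies (2.4).

*Step 3: one backward step.* Let $Z=\{(1,\zeta,0):|\zeta|\le2\}$. Suppose that we are given data satisfying

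$$\theta_k\in\mathcal I,\qquad0<t_k\le h,\qquad\max_i|\gamma_{i,k+1}-1|\le h,\qquad\operatorname{dist}(z_{k+1},Z)\le h . \tag{5.6}$$

We seek $\theta_{k-1}=\theta$, $t_{k-1}=\lambda t_k$ and $\nu_k=\nu$. Eliminating $\gamma_k$ by (5.3) and dividing (5.4) by $t_k$, we obtain

$$\sum_{i=0}^4L_i\,\gamma_{i,k+1}\,\frac{1+t_k^2/\pi_i(\theta_k)^2}{1+\lambda t_k^2/[\pi_i(\theta)\pi_i(\theta_k)]}\Big(1-\lambda\frac{\pi_i(\theta_k)}{\pi_i(\theta)}\Big)=\nu z_{k+1}. \tag{5.7}$$

This system does not involve $\delta$, and it is smooth also at $t_k=0$.

Consider first the data with $t_k=0$, all $\gamma_{i,k+1}=1$, and $z_{k+1}=(1,\zeta,0)\in Z$. By (5.1), the system becomes

$$(1-\lambda)(0,0,1)-\lambda\frac{\theta_k-\theta}{\Delta(\theta)}\,(1,\ f(\theta),\ 15\theta^2-9)=\nu(1,\zeta,0).$$

Subtract $\zeta$ times the first equation from the second. Where $\lambda(\theta_k-\theta)\ne0$, division by a nonvanishing factor then reduces the system to

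$$f(\theta)=\zeta,\qquad\lambda\,m(\theta,\theta_k)=1,\qquad\nu=-\lambda(\theta_k-\theta)/\Delta(\theta).$$

If $\theta_k\in I_{a'}$, then for each $a\ne a'$ there is a solution with $\theta$ in the interior of $I_a$ and $\nu\ne0$. The Jacobian with respect to $(\theta,\lambda,\nu)$ is triangular, with nonzero diagonal entries $f'(\theta)$, $m(\theta,\theta_k)$ and $1$.

The set of these data is compact. By the implicit function theorem and a finite covering, there are $h>0$ and $C_1\ge1$ such that (5.7) has two solutions for all data (5.6). Both have $\theta\in\mathcal I$ and $C_1^{-1}\le|\nu|\le C_1$. One has $\lambda\in(\frac12,\frac56)$, and the other has $\lambda\in(\frac65,3)$.

For either solution, define $\gamma_k$, $w_k$ and $z_k$ by (5.3) and (5.2). After decreasing $h$ and increasing $C_1$, we have

$$\Big|\log\frac{\gamma_{i,k}}{\gamma_{i,k+1}}\Big|\le C_1t_k^2,\qquad\operatorname{dist}(z_k,Z)\le C_1t_k,\qquad C_1^{-1}t_k\le|w_k|\le C_1t_k . \tag{5.8}$$

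The lower bound on $|w_k|$ comes from (5.4). All constants are independent of $\delta\in(0,1]$.

*Step 4: following a sequence.* Let $\alpha_k>0$ satisfy

$$\tfrac56\le\alpha_{k+1}/\alpha_k\le\tfrac65,\qquad\sum_{k\ge0}\alpha_k^2\le h_1^2, \tag{5.9}$$

and put $\alpha_{-1}=\alpha_0$. For an integer $N$, start with

$$\theta_N=0,\qquad t_N=\alpha_N,\qquad\gamma_{i,N+1}=1,\qquad z_{N+1}=(1,0,0),$$

and apply Step 3 for $k=N,N-1,\dots,0$. Take the solution with $\lambda<\frac56$ if $t_k\ge\alpha_k$, and the one with $\lambda>\frac65$ otherwise.

Let $R_k=t_k/\alpha_k$. In the first case $\frac5{12}\le R_{k-1}\le R_k$, and in the second $R_k\le R_{k-1}\le\frac{18}5$. Hence

$$\alpha_k/4\le t_k\le4\alpha_k \tag{5.10}$$

throughout. By (5.8),

$$|\log\gamma_{i,k}|\le16C_1h_1^2,\qquad\operatorname{dist}(z_k,Z)\le4C_1h_1.$$

Thus, for a sufficiently small fixed $h_1$, the conditions (5.6) hold at every stage and the construction reaches $k=0$.

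For each fixed $k$, the quantities constructed lie in a compact set independent of $N$, on which no denominator vanishes. Letting $N\to\infty$ along a diagonal subsequence gives infinite sequences satisfying (5.2)–(5.4), (5.8), (5.10) and $C_1^{-1}\le|\nu_k|\le C_1$.

Apply Step 2. For small $h_1$ we have $\|E_1\|_F\le3\delta$, so $(x_k,E_k)_{k\ge1}$ is a run when $3\delta|J^{-1}|<1$. It is infinite because $\xi_k\ne0$. By (5.5),

$$\frac{|\xi_{k+1}|}{|\xi_k|}=\delta|\nu_{k-1}|\,t_{k-1}\frac{|w_k|}{|w_{k-1}|},$$

and $|x_k|/|\xi_k|$ lies between fixed positive constants. Now shift the index by one and replace $\delta$ by $\delta/3$. We conclude that there are $c_1,c_2,\delta_0>0$ such that, for every $\delta\le\delta_0$ and every sequence (5.9), some run has $\|E_0\|_F\le\delta$ and

$$c_1\delta\alpha_k\le|x_{k+1}|/|x_k|\le c_2\delta\alpha_k\qquad(k\ge0). \tag{5.11}$$

*Step 5: arbitrary sequences.* We may assume that $(\varepsilon_k)$ is not identically zero. Put

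$$\tilde\varepsilon_k=\sup_j\,(5/6)^{|k-j|}\varepsilon_j .$$

This sequence is positive, dominates $(\varepsilon_k)$, and has successive ratios in $[\frac56,\frac65]$. Bounding the supremum of the squares by their sum gives $\sum\tilde\varepsilon_k^2\le6\sum\varepsilon_k^2$. Under the additional assumption of the theorem, $\tilde\varepsilon_k=\varepsilon_k$.

Take $c=c_1h_1/\sqrt6$ and $c'=c_2/c_1$, and apply (5.11) with $\alpha_k=\tilde\varepsilon_k/(c_1\delta)$. ∎

For every $\beta>\frac12$, this one system therefore has a run whose error ratios lie between two positive multiples of $(k+1)^{-\beta}$. Such a run has r-order exactly one.

The term $o(k^{-1/2})$ in (3.7) is also optimal. Given positive $\eta_k\to0$, choose $k_1<k_2<\cdots$ with $\sum_j\eta_{k_j}^2\le c^2\delta^2$, and put

$$\varepsilon_i=\sup\{\eta_{k_j}/\sqrt{k_j}:\ k_j>i\}.$$

The resulting run, scaled so that $|x_0|=1$, has $|x_k|^{1/k}\ge\eta_k/\sqrt k$ for every $k=k_j$.

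**COROLLARY 5.2.** *The conclusions of Theorem 5.1 hold, with other constants, for the Marwil–Toint method on a fixed symmetric indefinite linear problem of order $22$, with a constant computed part and a pattern containing the diagonal.*

*Proof.* With $J$ and $\mathcal S$ as above, take

$$\tilde J=\begin{pmatrix}0&J\\J&0\end{pmatrix},\qquad\tilde{\mathcal S}=\left\{\begin{pmatrix}D_1&E^T\\E&D_2\end{pmatrix}:\ E\in\mathcal S,\ D_1,D_2\text{ diagonal}\right\}.$$

A matrix of $\tilde{\mathcal S}$ annihilates $(s,0)$ exactly when $D_1s=0$ and $Es=0$. These conditions involve mutually orthogonal blocks. The update thus preserves $D_1=D_2=0$ and applies Schubert's projection to $E$. Every run of Theorem 5.1 therefore gives a run with iterates $(x_k,0)$, whose matrix errors are larger in norm by the factor $\sqrt2$. ∎

It remains to treat $r_*>0$. Here we fit the computed part to a prescribed run, much as the objective is fitted to a run in [14], [23].

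**THEOREM 5.3.** *For each $r_*\in(0,1)$ there are a linear map $F$ on $\mathbb R^7$, a vector norm, an affine subspace $\mathcal A$, and positive constants $c,\gamma,\delta_0$ with the following property. Let $\delta,\rho\in(0,\delta_0]$, and let $\varepsilon_k\ge0$ satisfy $\sum\varepsilon_k^2\le c^2\delta^2$. Then there is a Lipschitz computed part $C$ for which the basic hypothesis holds with this $r_*$, the Frobenius norm, $y=A_*s$ and $\omega(t)=\gamma t$, and for which some run satisfies*

$$|x_0|=\rho,\qquad A_0\in\mathcal A,\qquad\|E_0\|_F\le\delta,\qquad|x_{k+1}|=(r_*+\varepsilon_k)|x_k|\quad(k\ge0).$$

*Proof.* Write $x=(\xi,\zeta)\in\mathbb R^2\times\mathbb R^5$, with $|x|=\max\{|\xi|_2,|\zeta|_2\}$. Let $R$ be the rotation of $\mathbb R^2$ through $\pi/2$, and fix a unit vector $\iota\in\mathbb R^5$. Identify $a=(W,t)\in\mathbb R^{2\times2}\times\mathbb R$ with a vector of $\mathbb R^5$. Put

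$$E(a)=\operatorname{diag}(W,\ \iota a^T),\qquad B_*=\operatorname{diag}(I_2,2I_5),\qquad N=\operatorname{diag}\big(-r_*R,\ \iota\,(r_*R,0)^T\big).$$

Let $\mathcal S=\{E(a):a\in\mathbb R^5\}$, $\mathcal A=B_*+\mathcal S$ and $F(x)=(B_*+N)x$.

The matrix $N$ is orthogonal to $\mathcal S$. If $C(0)=0$, it follows that $A_*=B_*$ and $T=-B_*^{-1}N$. The two blocks of $T$ have norms $r_*$ and $r_*/\sqrt2$, so (b) holds. With $y=A_*s$, the left side of (c) is zero and $E_{k+1}=P_{s_k}E_k$.

Take $c=\frac1{25}$, and take $\delta_0$ so small that $r_*+\varepsilon_k\le(1+r_*)/2$. Put $\varepsilon_{-1}=0$. For $k\ge-1$, let

$$\xi_{k+1}=(r_*+\varepsilon_k)R\xi_k,\qquad d_k=\xi_{k+1}-\xi_k,$$

where $|\xi_0|_2=\rho$. Then $|d_k|_2\ge|\xi_k|_2$, and the angle between $d_{k-1}$ and $d_k$ lies in $[\pi/4,3\pi/4]$. For $k\ge0$, the equations

$$W_kd_{k-1}=0,\qquad W_kd_k=-\varepsilon_kR\xi_k$$

therefore define a matrix $W_k$ with $\|W_k\|_F\le\sqrt2\,\varepsilon_k$.

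Put $\beta_k=2\langle W_k-W_{k+1},W_{k+1}\rangle_F$, so that $\sum|\beta_k|\le8c^2\delta^2$. Let $t_0=\delta/2$, and let $t_{k+1}$ be the larger root of $t^2-t_kt=\beta_k$. If $t_k\ge\delta/4$, this root is real and at least $\delta/8$, and so $|t_{k+1}-t_k|\le8|\beta_k|/\delta$. These changes total at most $64c^2\delta<\delta/4$. By induction, $t_k\ge\delta/4$ for all $k$.

With $E_k=E(W_k,t_k)$, we now have

$$\|E_0\|_F\le\delta,\qquad\langle E_k-E_{k+1},E_{k+1}\rangle_F=0 .$$

Choose $g_k\in\mathbb R^5$ with $|g_k|_2\le|\xi_k|_2^2$ so that the functional $a\mapsto a^Tg_k$ is a positive multiple of $a\mapsto\langle E(a),E_k-E_{k+1}\rangle_F$. Put

$$\zeta_k=-\sum_{j\ge k}g_j=O(|\xi_k|_2^2),\qquad x_k=(\xi_k,\zeta_k).$$

Then $s_k=(d_k,g_k)$, and $|x_k|=|\xi_k|_2$ if $\delta_0$ is small. The subspace $\{E\in\mathcal S:Es_k=0\}$ contains $E_{k+1}$ and is orthogonal to $E_k-E_{k+1}$. Hence $E_{k+1}=P_{s_k}E_k$.

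The vector $u_k=F(x_k)+(B_*+E_k)s_k$ has first block zero and second block $O(|x_k|^2)$. Define

$$C(0)=0,\qquad C(x_k)=-u_ks_k^T/s_k^Ts_k=O(|x_k|).$$

Since $|x_{k+1}|\le\frac12(1+r_*)|x_k|$, this function is Lipschitz on $\{0\}\cup\{x_k\}$, with a constant depending only on $r_*$. Extend it entry by entry to a Lipschitz function on $\mathbb R^7$. Then (a) holds. For small $\delta_0$, the matrices $B_k=B_*+E_k+C(x_k)$ are nonsingular, and $B_ks_k=-F(x_k)$ by construction. ∎

We have not determined whether Theorem 5.1 remains true without a computed part. Nor do our lower bounds for symmetric updates cover positive definite problems.

## Appendix: Maps with a rotation of period four.

The following lemma is an instance of the usual averaging argument. The perturbations of lowest order cancel over one period of the linear part.

**LEMMA A1.** *Let $\psi(\theta,\kappa)$, $g(\theta,\theta')$ and $m(\theta,\theta')$ be smooth near the origin, with*

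$$\psi=-\theta+\kappa+b\theta^2+O(|\theta|^3+|\theta\kappa|+\kappa^2),\qquad g=O(|\theta|^3+|\theta'|^3),\qquad m=1+O(\theta^2+\theta'^2)$$

*for some constant $b$. Define a map of $(\theta,\mu,\kappa,\lambda)$ by*

$$\theta'=\mu+\lambda(\theta'-\theta)(\mu-\psi),\qquad\mu'=\psi,\qquad\kappa'=\kappa+g,\qquad\lambda'=\lambda m .$$

*There are $c_0,h_0>0$ such that, for $0<h\le h_0$ and $0<\lambda_0\le1$, the orbit of $(0,h,0,\lambda_0)$ exists and satisfies*

$$|\theta_k|,\ |\mu_k|\le2h,\qquad\lambda_0h/4\le|\lambda_k(\theta_{k+1}-\theta_k)|\le4\lambda_0h\qquad(0\le k\le c_0/h^2).$$

*Proof.* Put $\xi=(\theta,\mu)$ and $R\xi=(\mu,-\theta)$, so that $R^2=-I$. Consider the region

$$|\xi|_2\le3h,\qquad|\kappa|\le2h^2,\qquad0<\lambda\le3.$$

The equation for $\theta'$ is linear, with coefficient $1+O(h)$. Uniformly in this region,

$$\xi'=R\xi+\Phi(\xi,\kappa,\lambda)+O(h^3),\qquad\kappa'=\kappa+g_3(\xi)+O(h^4),\qquad\lambda'=\lambda[1+O(h^2)].$$

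Here $g_3$ is the homogeneous cubic part of $g$, and

$$\Phi(\xi,\kappa,\lambda)=\big(\lambda(\mu^2-\theta^2),\ \kappa+b\theta^2\big).$$

For small $h$, four steps from a point with $|\xi|_2\le2h$, $|\kappa|\le h^2$ and $\lambda\le2$ stay in the region. Their intermediate values are $R^j\xi+O(h^2)$, $\kappa+O(h^3)$ and $\lambda[1+O(h^2)]$. The total changes in $\xi$ and $\kappa$ are consequently

$$\sum_{j=0}^3R^{3-j}\Phi(R^j\xi,\kappa,\lambda)+O(h^3)\qquad\text{and}\qquad\sum_{j=0}^3g_3(R^j\xi)+O(h^4).$$

Since $\Phi$ is even in $\xi$ and $g_3$ is odd, the terms $j$ and $j+2$ cancel in each sum. Four steps thus change $\xi$ by $O(h^3)$, $\kappa$ by $O(h^4)$ and $\log\lambda$ by $O(h^2)$.

For sufficiently small $c_0$ and $h_0$, induction over blocks of four steps gives

$$|\xi_k-R^k\xi_0|_2\le h/8,\qquad|\kappa_k|\le h^2,\qquad\lambda_0/2\le\lambda_k\le2\lambda_0\qquad(k\le c_0/h^2).$$

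Each $R^k\xi_0$ is $(0,\pm h)$ or $(\pm h,0)$. Hence $|\theta_{k+1}-\theta_k|=|\mu_k-\theta_k|+O(h^2)$ lies in $[h/2,2h]$, and the lemma follows. ∎
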